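# THE MONGE NUMBER AND THE COMPLEXITY OF SUBMODULAR LINEAR PROGRAMS ON CLOSURE SYSTEMS AND ANTICHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monge number $\beta$ of a closure system on $n$ elements is the largest number of maximal closed sets avoiding a given set. Every closure system is shown to be a union of $2^{O(\log\beta\,\log^2(n\beta))}$ ring families. There are convex geometries that attain this exponent up to a factor $(\log n)^{o(1)}$. Conversely, minimizing a submodular function over the system requires at least $\beta$ function values. Thus, for a known closure system, submodular optimization needs only quasi-polynomially many oracle calls exactly when it reduces to the usual submodular model on a ground-set of quasi-polynomial size.

A sharper result holds for linear programs with submodular constraints on the antichains of an order, whose complexity was left open by Faigle and Kern. If $k$ is the largest number of pairwise unrelated V-shaped suborders, the problem is polynomial for fixed $k$, with exponent $O(k+1)$, and requires at least $2^k$ oracle calls. On a hereditary class of orders it is therefore polynomial if $k$ is bounded and NP-hard otherwise.

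## 1. Introduction

The theory of submodular polyhedra initiated by Edmonds [1970] applies to ring families, that is, to set systems closed under union and intersection (see Fujishige [1991]). Two kinds of constraints fall outside this setting. In cooperative games with restricted coalitions, the feasible sets are often closed under intersection only. In models of the Monge algorithm, such as those of Faigle and Kern [1996] and Queyranne *et al.* [1998], the constraints are indexed by the antichains of an order.

Faigle and Kern [1998] place both in one framework. Their Monge algorithm rests on an axiom, (M$_2$), which requires that the feasible sets avoiding a given set have at most one maximal member. They also show that a linear substitution turns the antichain model of a rooted forest into the usual submodular model. They leave open whether the antichain model of a general order can be solved efficiently. This raises a broader question: how far beyond ring families does submodular optimization remain tractable, and is a reduction to the usual model always the reason?

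Later work gives sufficient conditions. The antichain model is tractable under additional assumptions on the right-hand side (Faigle and Kern [2000], Krüger [2000]). Reductions to submodular flows were found by Fujishige [2000] and by Fujishige and Peis [2012]. Submodular functions can be minimized over parity families, certain congruence families and hierarchical families (Goemans and Ramakrishnan [1995], Nägele *et al.* [2019], Mizutani [2026]). Oracle lower bounds are known for particular constraints, such as cardinality and covering constraints (Svitkina and Fleischer [2011], Iwata and Nagano [2009]).

Here we give upper and lower bounds that apply to every closure system and every order. For closure systems the relevant parameter is the *Monge number* $\beta$, which measures the failure of (M$_2$). Our main theorem covers a closure system on $n$ elements by $2^{O(\log\beta\log^2(n\beta))}$ of its ring subfamilies. No algorithm can use fewer than $\beta$ function values. Up to quasi-polynomial bounds, then, the Monge number, the oracle complexity and the size of a reduction to the usual model all agree.

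For antichains we obtain a polynomial dichotomy. On a class of orders closed under taking suborders, the problem of Faigle and Kern is polynomial if the class omits some disjoint sum of V-shaped orders. Otherwise it is NP-hard and needs exponentially many oracle calls. Rooted forests are the orders that omit a single V.

The second half of the covering proof uses the halving rule (Littlestone [1988]) and majority voting (Freund [1995]). It is modeled on the treatment of partial concept classes by Alon *et al.* [2021]. From them we also take the idea of proving sharpness with the graphs of Balodis *et al.* [2021].

The results have two limitations. For general closure systems the equivalence is quasi-polynomial, and examples show that no polynomial upper bound in $n$ and $\beta$ exists. Also, the reductions concern linear programs and do not imply integrality.

Section 2 fixes the model. The covering theorem is proved in Section 3 and the lower bounds in Section 4. Section 5 treats antichains.

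## 2. Closure Systems and Ring Families

Let $E$ be a set with $n$ elements. Logarithms have base 2, and *quasi-polynomial* means at most $2^{(\log n)^{O(1)}}$.

A *closure system* is a family $\mathcal L\subseteq 2^E$ that contains $E$ and is closed under intersection. Its members are the *closed* sets. For $J\subseteq E$, put
$$\mathcal L_J=\{L\in\mathcal L\mid L\cap J=\emptyset\}.$$
The *Monge number* $\beta=\beta(\mathcal L)$ is the largest number of maximal members of any $\mathcal L_J$. The maximal members of the families $\mathcal L_{\{v\}}$, $v\in E$, are the *copoints*. There are at most $n\beta$ of them, and they determine $\mathcal L$.

Let $\tau=\tau(\mathcal L)$ be the least number of ring families whose union is $\mathcal L$. Two maximal members of $\mathcal L_J$ cannot lie in a common ring subfamily of $\mathcal L$, so $\beta\le\tau$. Taking $J=E\setminus(A\cup B)$ shows that $\beta=1$ holds exactly when $\mathcal L$ is a ring family.

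We call $f:\mathcal L\to\mathbb R$ *submodular* if
$$f(A)+f(B)\ \ge\ f(A\cap B)+f(A\cup B)\qquad\text{whenever } A,\,B,\,A\cup B\in\mathcal L. \tag{1}$$
We assume $f(\emptyset)=0$ if $\emptyset\in\mathcal L$.

Faigle and Kern [1998] require instead that $f(A)-f(A\cap B)\ge f(C)-f(B)$ whenever $A,B$ are incomparable and $C\supset A$ is an upper neighbor of $B$ in $\mathcal L$. They call $\mathcal L$ *locally distributive* if $C=A\cup B$ for all such triples. Convex geometries have this property.

**Lemma 2.1.** *The condition of Faigle and Kern implies (1). On locally distributive closure systems the two conditions are equivalent.*

*Proof.* Take a maximal chain $B=B_0\subset\dots\subset B_s=A\cup B$ in $\mathcal L$ and put $A_t=A\cap B_t$. Then $A_t\cup B_{t-1}=B_t$ and $A_t\cap B_{t-1}=A_{t-1}$. The inequality
$$f(A_t)-f(A_{t-1})\ \ge\ f(B_t)-f(B_{t-1})$$
is an identity if $B_{t-1}\subseteq A_t$, and is an instance of their condition otherwise. Summation gives (1). The second claim is immediate. ◇

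We study the minimization of $f$ over $\mathcal L$ and the linear program
$$\text{(P)}\qquad \max\ c^Tx\quad\text{s.t.}\quad x\in\mathcal P(f):=\{x\in\mathbb R^E\mid x(L)\le f(L)\text{ for all }L\in\mathcal L\}.$$
The *core* of $f$ consists of the $x\in\mathcal P(f)$ with $x(E)=f(E)$. In algorithmic statements, $\mathcal L$ is known and $f$ is given by a value oracle. All numbers are rational, with a known bound $\ell$ on their encoding length.

A *usual submodular polyhedron* has the form
$$\{y\in\mathbb R^N\mid y(S)\le g(S)\text{ for all }S\in\mathcal D\},$$
where $\mathcal D$ is a ring family containing $\emptyset$, and $g$ is submodular with $g(\emptyset)=0$. A polyhedron has a *reduction of size $N$* if it is an affine image of the intersection of such a polyhedron with an affine subspace. Products of usual submodular polyhedra are again of this kind. Hence reductions allow any number of submodular systems, together with linear side constraints.

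**Proposition 2.1.** *Let $\mathcal L$ be given as a union of $t$ ring families, each described by its least member, its greatest member and its implications. Let $f$ be submodular. Then $f$ can be minimized with $t\cdot\mathrm{poly}(n)$ oracle calls, and (P) can be solved in time $t\cdot\mathrm{poly}(n,\ell)$. Moreover, $\mathcal P(f)$ has a reduction of size $nt$.*

*Proof.* For every $x$, the function $f(L)-x(L)$ is submodular on each ring family and can be minimized there in strongly polynomial time (Schrijver [2000]). This solves the minimization and separation problems. The ellipsoid method then solves (P) (Grötschel *et al.* [1988]). Finally, adjoin $\emptyset$ with value $0$ to each ring family. Then $\mathcal P(f)$ is the diagonal section of a product of $t$ usual submodular polyhedra. ◇

## 3. The Covering Theorem

**Theorem 3.1.** *A closure system on $n$ elements with Monge number $\beta\ge2$ is the union of*
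$$2^{O(\log\beta\,\log^2(n\beta))}$$
*ring families. Given the copoints, these families can be listed within the same bound on time.*

We pass to complements, which preserves ring families. Call the complement of a closed set *open*. Unions of open sets are open, and every $X\subseteq E$ has at most $\beta$ minimal open supersets.

The minimal open sets containing $v$ are the *paths* of $v$. They are the complements of the copoints. A set is open if and only if it contains a path of each of its elements.

Selecting one path for each element defines a ring family of open sets, namely the sets that contain the selected paths of all their elements. We show that every open set is captured by a selection with a short description.

For $A\subseteq E$, the *$A$-residues* of $v$ are the minimal members of
$$\{Q\setminus A\mid Q\text{ is a path of }v\}.$$
An *$A$-support* of $X$ is a minimal set that contains an $A$-residue of every $v\in X$.

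**Lemma 3.1.** *Every set $X$ has at most $\beta$ $A$-supports.*

*Proof.* If $S$ is an $A$-support, then $S\cup A$ contains a minimal open superset $T$ of $X$. The set $T\setminus A\subseteq S$ contains an $A$-residue of every $v\in X$. So $S=T\setminus A$. ◇

The first step removes all ambiguity inside a given open set.

**Lemma 3.2.** *Every open set $I$ contains a union $A$ of $O(\log\beta\,\log(n\beta))$ paths such that each $v\in I$ has exactly one $A$-residue contained in $I$.*

*Proof.* We start with $A=\emptyset$ and enlarge $A$ in rounds. For $v\in I$, let $N_v\ge1$ be the number of $A$-residues of $v$ contained in $I$. Put
$$\Phi=\sum_{v\in I}(N_v-1)\ <\ n\beta.$$
Suppose $\Phi>0$. For each $v$, arrange these residues into $\lfloor N_v/2\rfloor$ disjoint pairs. Altogether there are at least $\Phi/2$ pairs.

A set $W\subseteq I$ *preserves* a pair $\{R,R'\}$ belonging to $v$ if $R\setminus W$ and $R'\setminus W$ are distinct $(A\cup W)$-residues of $v$.

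Every $(A\cup W)$-residue inside $I$ has the form $R\setminus W$ for an $A$-residue $R\subseteq I$ of the same element. Choose one such $R$ for each new residue. A pair with both members chosen is preserved. Hence replacing $A$ by $A\cup W$ decreases $\Phi$ by at least the number of pairs that are not preserved.

Let $r=\lceil2\log\beta\rceil$. We claim that there are $r-1$ pairs, not necessarily distinct, the union $W$ of whose members preserves at most half of all pairs.

Suppose not. Draw $r$ pairs independently and uniformly. Let the $j$-th pair belong to $v_j$, and let $W_j$ be the union of the members of the other $r-1$ pairs. Then $W_j$ preserves the $j$-th pair with probability greater than $1/2$. So for some outcome this happens for all $j$ in a set $G$ with $|G|>\log\beta$.

Select one member $R_j$ of the $j$-th pair for each $j\in G$. The union of the selected sets contains an $A$-support $S$ of $X=\{v_j\mid j\in G\}$. If $R\subseteq S$ is an $A$-residue of $v_j$, then
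$$R\setminus W_j\ \subseteq\ S\setminus W_j\ \subseteq\ R_j\setminus W_j .$$
The last set is an $(A\cup W_j)$-residue of $v_j$, so its minimality forces equality throughout. The two members of the pair differ outside $W_j$. Therefore $S$ determines every $R_j$. This gives $2^{|G|}>\beta$ supports of $X$, contrary to Lemma 3.1, and proves the claim.

Adding $W$ to $A$ amounts to adding at most $2r$ paths contained in $I$, and it multiplies $\Phi$ by at most $3/4$. After $O(\log(n\beta))$ rounds we have $\Phi=0$. ◇

Fix $I$ and $A$ as in Lemma 3.2. For $v\in I$, let $h(v)$ be the unique $A$-residue of $v$ inside $I$. The second step describes $h$ without reference to $I$.

Let now $r=\lceil4\log\beta\rceil$. Given elements $v_1,\dots,v_r$, consider sequences $(R_1,\dots,R_r)$ in which $R_i$ is an $A$-residue of $v_i$. Call such a sequence *rigid* if, for each $i$, the only $A$-residue of $v_i$ contained in $R_1\cup\dots\cup R_r$ is $R_i$.

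The union of a rigid sequence is an $A$-support of $\{v_1,\dots,v_r\}$ and determines the sequence. So there are at most $\beta$ rigid sequences. If all $v_i$ lie in $I$, then $(h(v_1),\dots,h(v_r))$ is rigid.

A *rule* consists of an index $t\le r$, elements $v_i$ for $i\ne t$, and $A$-residues $R_i$ of $v_i$ for $i<t$. On input $v$, the rule sets $v_t=v$ and considers the rigid sequences beginning with $R_1,\dots,R_{t-1}$. It returns their most frequent $t$-th entry, with ties broken in a fixed order. If there is no such sequence, it returns nothing. For given $A$ there are at most $r(n\beta)^r$ rules.

**Lemma 3.3.** *There is a list of $O(\log n)$ rules such that, for every $v\in I$, more than half of them return $h(v)$.*

*Proof.* Fix $v_1,\dots,v_r\in I$. For $t=1,\dots,r$, apply to $v_t$ the rule given by $t$, the other $v_i$, and $h(v_1),\dots,h(v_{t-1})$. If the answer is not $h(v_t)$, then prescribing the entry $h(v_t)$ at least halves the number of remaining rigid sequences. One sequence always remains. So at most $\log\beta\le r/4$ answers are wrong.

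Now draw the $v_i$ independently from any distribution on $I$, and draw $t$ uniformly. The error probability is at most $1/4$. Fixing $t$ and the $v_i$ with $i\neq t$ suitably, we obtain a single rule with error probability at most $1/4$ under this distribution.

By the minimax theorem, some distribution on rules has error probability at most $1/4$ at every $v\in I$. Draw $s>8\ln n$ rules from it independently. By Hoeffding's inequality, at least half of them fail at a given $v$ with probability at most $e^{-s/8}<1/n$. So some list works for all $v\in I$. ◇

*Proof of Theorem 3.1.* Enumerate all unions $A$ of as many paths as Lemma 3.2 allows, and all lists of as many rules as Lemma 3.3 allows. The number of choices is
$$(n\beta)^{O(\log\beta\log(n\beta))}\cdot\bigl(r(n\beta)^r\bigr)^{O(\log n)}=2^{O(\log\beta\log^2(n\beta))}.$$
For each choice, let $h'(v)$ be the residue returned on $v$ by a strict majority of the rules, if there is one. Put
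$$\mathcal R=\{S\supseteq A\mid\text{for all }v\in S,\ h'(v)\text{ is defined and }h'(v)\subseteq S\}.$$
This family is closed under union and intersection. Each member contains a path of each of its elements and is therefore open. By the two lemmas, every open set belongs to one of these families.

A rule can be evaluated by inspecting at most $\beta^r$ sequences, which gives the time bound. The value of $\beta$ need not be known. The proof works for any $b\ge2$ such that every set of size at most $\lceil4\log b\rceil$ has at most $b$ minimal open supersets. The least such $b$ is at most $\beta$ and can be found by enumeration within the stated time. ◇

### 3.1 Sharpness

One might expect $\tau$ to be polynomial in $n$ when $\beta$ is bounded. This fails already for $\beta=2$.

**Example 3.1.** Take a tournament on $\{1,\dots,m\}$ with a label $b(u,v)\in\{0,1\}$ on each arc $u\to v$. The ground-set consists of the nodes $v$ and two *marks* $v^0,v^1$ for each node. Declare $I$ open if

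(i) every node in $I$ has at least one of its marks in $I$;

(ii) $u\in I$ and $u\to v$ imply $v^{b(u,v)}\in I$.

Unions of open sets are open. A non-empty open set stays open when we remove a node, or any mark if it has no node. So the closed sets form a convex geometry.

To extend a set $X$ minimally to an open set, first add the marks forced by (ii). At most one node of $X$ then lacks a mark, because a tournament has at most one source. Hence $\beta\le2$, and a single node shows $\beta=2$. The product of $k$ copies on disjoint ground-sets is a convex geometry with $\beta=2^k$. ◇

We use the following theorem of Balodis *et al.* [2021]. For infinitely many $m$, there is a graph with chromatic number at least $2^{(\log m)^{2-o(1)}}$ whose edge set can be partitioned into $m$ complete bipartite graphs.

**Theorem 3.2.** *For infinitely many $m$ and all $1\le k\le\log m$, there is a convex geometry on $n=3mk$ elements with $\beta=2^k$ and*
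$$\log\tau\ \ge\ \log\beta\cdot(\log n)^{2-o(1)}.$$

*Proof.* Take such a graph, and let $V_v^0,V_v^1$ be the sides of its $v$-th bipartite graph.

For $u\ne v$, a vertex belonging to both bipartite graphs has a pattern in $\{0,1\}^2$ recording its two sides. Complementary patterns cannot both occur, since the bipartite graphs share no edge. Hence one coordinate is constant on all common vertices. Name the two indices so that it is the coordinate of $v$. Orient $u\to v$ and let $b(u,v)$ be the constant value. Let $\mathcal L$ be the resulting geometry of Example 3.1.

For a vertex $w$, form an open set $I_w$ as follows. Take $v$ and $v^b$ whenever $w\in V_v^b$, and add the marks forced by (ii). By the choice of labels, each node of $I_w$ has exactly one mark in $I_w$. If $ww'$ is an edge of the $v$-th bipartite graph, then $I_w\cap I_{w'}$ contains $v$ but neither of its marks, and so is not open. A cover by ring families therefore colors the graph. Thus $\tau_1:=\tau(\mathcal L)\ge2^{(\log m)^{2-o(1)}}$.

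There is a non-empty $\mathcal U\subseteq\mathcal L$ of which no ring subfamily of $\mathcal L$ contains more than a fraction $6m/\tau_1$. Otherwise, as $|\mathcal L|\le2^{3m}$, greedy covering would use at most $\tau_1/2+1$ families.

A ring subfamily of the product $\mathcal L^k$ projects to a ring subfamily of each factor. It therefore contains at most a fraction $(6m/\tau_1)^k$ of $\mathcal U^k$. Hence $\tau(\mathcal L^k)\ge(\tau_1/6m)^k$. ◇

## 4. Lower Bounds

We use the familiar device of altering an oracle at one hidden set (*cf.* Jensen and Korte [1982]). The task is to make many constraints tight at once in an arbitrary given system.

Let $\mathcal D$ be a ring family containing $\emptyset$, and let $\mathcal L\subseteq\mathcal D$. Let $\varphi:\mathcal D\to2^E$ be injective with $\varphi(\emptyset)=\emptyset$. Consider the system
$$x(\varphi(L))\le f(L)\qquad(L\in\mathcal L). \tag{2}$$
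Call $f:\mathcal D\to\mathbb Z$ *strict* if $f(\emptyset)=0$ and the submodular inequality has slack at least $2$ for all incomparable sets.

The function $-|S|^2$ has slack $2|A\setminus B|\,|B\setminus A|$. Lowering a function at the least or greatest member of $\mathcal D$ does not decrease any of these slacks.

**Lemma 4.1.** *Let $f$ be strict and let $x^0$ satisfy (2). Suppose the non-empty members of $\mathcal L$ that are tight at $x^0$ form a non-empty family $\mathcal B$ of pairwise incomparable sets.*

(a) *For submodular right-hand sides in (2), testing feasibility of a point and linear optimization each require at least $|\mathcal B|$ oracle calls in the worst case. Randomized algorithms with error probability at most $1/3$ require at least $|\mathcal B|/3$.*

(b) *For some submodular right-hand side, every reduction of (2) has a size $N$ with $(n+N)^C\ge|\mathcal B|$. Here $C$ is an absolute constant.*

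*Proof.* (a) For $B\in\mathcal B$, obtain $f_B$ from $f$ by subtracting $1$ at $B$. This function is submodular, and $x^0$ is infeasible for it.

Let $c$ be the sum of the incidence vectors of the sets $\varphi(B)$, $B\in\mathcal B$. Summing the corresponding constraints shows that the optimum is $c^Tx^0$ for $f$ and at most $c^Tx^0-1$ for each $f_B$. An algorithm running on $f$ must therefore query every $B$. A randomized one must query each $B$ with probability at least $1/3$.

(b) Choose $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\ge|\mathcal B|/n$ such that all $\varphi(B)$, $B\in\mathcal B'$, have the same size $s\geq 1$. For non-empty $\mathcal F\subseteq\mathcal B'$, raise $f$ by $1$ on $\mathcal B\setminus\mathcal F$. The result is submodular, because the union and intersection of two incomparable sets cannot both lie in $\mathcal B$. The cone of feasible directions at $x^0$ becomes
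$$K_{\mathcal F}=\{d\mid d(\varphi(B))\le0\text{ for all }B\in\mathcal F\}.$$

Suppose there is a reduction of size $N$, and let $y$ be a preimage of $x^0$. The sets tight at $y$ form a ring family. So the feasible directions of the usual submodular polyhedron at $y$ are generated by signed unit vectors and differences of unit vectors (see Fujishige [1991]). Consequently
$$K_{\mathcal F}=\{Mz\mid z\ge0,\ M'z=0\}$$
for matrices $M,M'$ with at most $N^2+N$ columns. By Farkas' lemma, the convex hull of the incidence vectors of the $\varphi(B)$, $B\in\mathcal F$, equals
$$\{u\mid u(E)=s,\ M^Tu+M'^T\lambda\le0\text{ for some }\lambda\}.$$

Rothvoß [2013] shows that at most $2^{(n+q)^{O(1)}}$ $0/1$-polytopes in $\mathbb R^n$ are projections of polyhedra with at most $q$ inequalities. Our choices of $\mathcal F$ give $2^{|\mathcal B'|}-1$ distinct polytopes, and (b) follows. ◇

**Theorem 4.1.** *Let $\mathcal L$ be a closure system and $\mathcal R\subseteq2^E$ a ring family such that $\mathcal L\cap\mathcal R$ has $b\ge2$ maximal members. Then submodular minimization over $\mathcal L$, problem (P), and testing membership in the core each require at least $b$ oracle calls, or $b/3$ with randomization. Moreover, for some submodular $f$, every reduction of $\mathcal P(f)$ satisfies $(n+N)^C\ge b$.*

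*These bounds hold even for functions that are submodular on all of $2^E$. If $\beta(\mathcal L)\ge2$, they hold with $b=\beta(\mathcal L)$.*

*Proof.* Let $\mathcal B$ consist of the $b$ maximal members. Since $b\ge2$, we have $\emptyset\notin\mathcal B$ and $E\notin\mathcal R$.

The family $\mathcal R$ is defined by conditions of the forms "$i\in S$", "$i\notin S$" and "$i\in S$ implies $j\in S$". The number $\rho(S)$ of violated conditions is a submodular function. Put $g(S)=|S|(n-|S|)$ and
$$f(S)=bn^2\rho(S)+g(S)-\sum_{B\in\mathcal B,\ B\subseteq S}g(B),$$
and then lower $f(\emptyset)$ to $0$. The indicator of $B\subseteq S$ is supermodular in $S$, so $f$ is strict on $2^E$.

Let $L$ be a non-empty closed set. There are three cases.

- If $L\notin\mathcal R$, the first term makes $f(L)>0$.
- If $L\in\mathcal B$, the sum has the single term $g(L)$, and $f(L)=0$.
- If $L\in\mathcal R\setminus\mathcal B$, the sum is empty by maximality, and $f(L)=g(L)>0$.

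Thus Lemma 4.1 applies with $\varphi(L)=L$ and $x^0=0$. Feasibility of $x^0$ means that the minimum over $\mathcal L$ is non-negative, which gives the bound for minimization. For the core, lower $f(E)$ to $0$ as well. All numbers involved have $O(n)$ bits. For the last claim, take $\mathcal R=2^{E\setminus J}$ with a suitable $J$. ◇

Together with Theorem 3.1 and Proposition 2.1, this yields the following characterization.

**Corollary 4.1.** *For any class of closure systems, the following are equivalent.*

(a) *The Monge number is quasi-polynomial.*

(b) *Each system is a union of quasi-polynomially many ring families.*

(c) *Submodular functions can be minimized with quasi-polynomially many oracle calls.*

(d) *Problem (P) can be solved with $2^{(\log n)^{O(1)}}\mathrm{poly}(\ell)$ oracle calls.*

(e) *Every $\mathcal P(f)$ with $f$ submodular has a reduction of quasi-polynomial size.* ◇

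Closure under intersection matters here. Submodular functions can be minimized over the sets of odd size in polynomial time (see Goemans and Ramakrishnan [1995]). Yet a ring family of odd sets has height at most $n/2$, and hence at most $2^{n/2}$ members. So exponentially many are needed to cover them.

The next example shows that a polynomial Monge number does not give a polynomial algorithm.

**Example 4.1.** In Example 3.1, let $u\to v$ for $u>v$, and let all labels be $0$. Impose on open sets the ring conditions "$1\in I$" and, for $v<m$, "$v^0\in I$ implies $v+1\in I$". The $m$ sets
$$\{1,\dots,j\}\cup\{1^0,\dots,(j-1)^0,\,j^1\}\qquad(1\le j\le m)$$
are minimal among the open sets satisfying these conditions. By Theorem 4.1, the product of $k$ copies requires $m^k$ oracle calls, although $\beta=2^k$. For $k=\lfloor\log m\rfloor$, we have $\beta\le n$, and $n^{\Omega(\log n)}$ calls are necessary. ◇

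## 5. Antichains in General Orders

Let $P=(E,\preceq)$ be an order. Write $\mathrm{id}(S)$ for the ideal generated by $S$, and $\mathrm{MAX}(I)$ for the set of maximal elements of $I$. The map $I\mapsto\mathrm{MAX}(I)$ identifies the ring family of ideals with the lattice of antichains. The problem of Faigle and Kern [1998] is
$$\text{(RP)}\qquad\max\ c^Tx\quad\text{s.t.}\quad x(\mathrm{MAX}(I))\le f(I)\quad\text{for all ideals }I,$$
where $f$ is submodular on the ideals and $f(\emptyset)=0$.

A *fork* $(i;a,b)$ consists of an element $i$ and two incomparable elements $a,b\succ i$. Forks $(i_s;a_s,b_s)$, $s=1,\dots,k$, are *unrelated* if neither $a_s$ nor $b_s$ lies above $i_t$ for $t\ne s$. By transitivity, they then induce the disjoint sum $kV$ of $k$ V-shaped orders. The *fork number* of $P$ is the largest such $k$. Rooted forests are precisely the orders with fork number $0$.

A *parent function* $p$ assigns to each non-maximal element $i$ an element $p(i)\succ i$. It defines the ring family
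$$\mathcal D_p=\{I\text{ ideal}\mid i\prec j\in I\text{ implies }p(i)\in I\}.$$
For $I\in\mathcal D_p$, the non-maximal elements of $I$ are exactly those whose parent lies in $I$. Hence
$$x(\mathrm{MAX}(I))=y(I),\qquad\text{where}\quad y_j=x_j-\sum_{p(i)=j}x_i. \tag{3}$$
The constraints indexed by $\mathcal D_p$ thus describe a usual submodular polyhedron in the variables $y$. For rooted forests this is the substitution of Faigle and Kern.

**Theorem 5.1.** *If $P$ has fork number $k$, its ideals are covered by at most $(n+1)^{4k}$ families $\mathcal D_p$. The parent functions can be listed in time $n^{O(k+1)}$.*

*Proof.* Fix an ideal $I$ and put $M=\mathrm{MAX}(I)$. We find sets $A,B\subseteq M$, each of size at most $2k$, that determine a parent function $p$ with $I\in\mathcal D_p$.

*Construction of $A$.* Let $X$ consist of the elements that lie below at least two members of $M$. Start with $D=M$ and $A=\emptyset$. We maintain that each element of $X$ lies below at least two members of $D$.

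While $X\ne\emptyset$, delete members of $D$ one at a time until some $i\in X$ lies below exactly two members $a,b$ of $D$. Move $a$ and $b$ from $D$ to $A$. Remove from $X$ all elements below $a$ or $b$.

The forks $(i;a,b)$ obtained in this way are unrelated. An earlier $i$ lies below no member of the later sets $D$, and a later $i$ lies below no earlier member of $A$. Hence $|A|\le2k$.

Let $Y$ consist of the elements of $I\setminus M$ that lie below no member of $A$. Each $j\in Y$ lies below exactly one member $m(j)$ of $M$. For $m\in M$, put
$$O_m=\{z\mid z\not\preceq m,\text{ and }z\succ j\text{ for some }j\prec m\text{ that lies below no member of }A\}.$$
This set depends only on $m$ and $A$. It is disjoint from $I$: any $j$ in the definition belongs to $Y$ and has $m(j)=m$, so every element of $I$ above $j$ is $\preceq m$.

*Construction of $B$.* Let $Q$ be the set of those upper neighbors of elements of $Y$ that lie outside $I$. Let $Q_0$ be the antichain of minimal elements of $Q$. If $q\in Q_0$ lies above $j\in Y$, then $q\in O_{m(j)}$.

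Choose $Y_1\subseteq Y$ maximizing
$$|\{q\in Q_0\mid q\succ j\text{ for some }j\in Y_1\}|-\tfrac32|Y_1|.$$
Each member of $Y_1$ lies below two elements of $Q_0$ that lie above no other member of $Y_1$. This gives unrelated forks, so $|Y_1|\le k$.

Let $Q_1$ consist of the elements of $Q_0$ above no member of $Y_1$. By the choice of $Y_1$, every $j\in Y$ lies below at most one element of $Q_1$. For $q\in Q_1$, choose $j_q\in Y$ with upper neighbor $q$, and an upper neighbor $a_q\in I$ of $j_q$.

Select one $q\in Q_1$ for each value of $m(j_q)$. The forks $(j_q;a_q,q)$ so selected are unrelated. Indeed, for distinct selected $q,q'$, the relation $q'\succ j_q$ would put $j_q$ below two elements of $Q_1$. The relation $a_{q'}\succ j_q$ would give $m(j_{q'})=m(j_q)$. So $m(j_q)$ takes at most $k$ values. The set
$$B=\{m(j)\mid j\in Y_1\}\cup\{m(j_q)\mid q\in Q_1\}$$
therefore has size at most $2k$, and $Q_0\subseteq\bigcup_{m\in B}O_m$.

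*Construction of $p$.* Let $Z$ be the upward closure of $\bigcup_{m\in B}O_m$. It depends only on $A$ and $B$, contains $Q$, and is disjoint from $I$.

If $i$ lies strictly below a member of $A$, let $p(i)$ be such a member. Otherwise let $p(i)$ be an upper neighbor of $i$, outside $Z$ if possible. Break ties in a fixed order.

Every $i\in Y$ has an upper neighbor in $I$, and all its upper neighbors outside $I$ lie in $Z$. Hence $p(i)\in I$ for all $i\in I\setminus M$, which means $I\in\mathcal D_p$.

There are at most $(n+1)^{4k}$ pairs $(A,B)$ of subsets of $E$ of size at most $2k$, and the last construction is defined for each of them. The number $k$ can be found by enumeration in time $n^{O(k+1)}$. ◇

The bound resembles the theorem of Balas and Yu [1989] that graphs without large induced matchings have polynomially many maximal stable sets. Here the number of antichains may be exponential, and it is the number of ring families that stays polynomial.

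By (3) and the proof of Proposition 2.1, we obtain the following.

**Corollary 5.1.** *For an order with fork number $k$, problem (RP) can be solved in time $n^{O(k+1)}\mathrm{poly}(\ell)$. Its feasible region has a reduction of size $n(n+1)^{4k}$.* ◇

**Theorem 5.2.** *Let $P$ be any order with fork number $k\ge1$. Then (RP) requires at least $2^k$ oracle calls, or $2^k/3$ with randomization. For some submodular $f$, every reduction of its feasible region satisfies $(n+N)^C\ge2^k$.*

*Moreover, for all $k\ge1$ and $d\ge2$, there is an order with $k(d+1)$ elements and fork number $k$ for which $d^k$ oracle calls are required.*

*Proof.* Take $k$ unrelated forks $(i_s;a_s,b_s)$. Replace $i_s$ by a maximal common lower bound of $a_s$ and $b_s$ that is $\succeq i_s$. Then replace $a_s$ and $b_s$ by upper neighbors of the new $i_s$ that are $\preceq a_s$ and $\preceq b_s$, respectively. These neighbors are distinct, and the forks remain unrelated.

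It therefore suffices to treat the following situation. For $s=1,\dots,k$, we have a set $T_s$ of at least two upper neighbors of $i_s$, none of which lies above $i_t$ for $t\ne s$. We show that Lemma 4.1 applies with $|\mathcal B|=\prod_s|T_s|$. The last claim then follows from the disjoint sum of $k$ orders, each consisting of one element below $d$ incomparable elements.

The set $T=\bigcup_sT_s$ is an antichain, and $I_0=\mathrm{id}(T)\setminus T$ is an ideal containing all $i_s$. The elements of $\mathrm{id}(T)$ above $i_s$ are exactly those of $T_s$. Put $r=|I_0|+k$, $K=(n+1)^2$ and
$$f(I)=K\bigl(|I_0\setminus I|+|I\setminus\mathrm{id}(T)|\bigr)+(|I|-r)(n+1-|I|),$$
and then lower $f(\emptyset)$ to $0$. The first term is modular and the second is $-|I|^2$ plus a modular function. So $f$ is strict.

Let $x^0$ be $-K$ at each $i_s$ and $0$ elsewhere. The slack of a non-empty ideal $I$ at $x^0$ is
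$$f(I)+K\,|\{s\mid i_s\in\mathrm{MAX}(I)\}|.$$
The quadratic term of $f$ exceeds $-K$. Hence the slack is positive unless $I=I_0\cup S$, where $S\subseteq T$ meets every $T_s$. In that case $|I|\ge r$, so the slack is non-negative. It vanishes exactly when $S$ meets every $T_s$ once. These $\prod_s|T_s|$ ideals are pairwise incomparable, as required. ◇

For fixed $k$, the last family of orders requires $\Omega(n^k)$ oracle calls. So the exponent in Corollary 5.1 is optimal up to a constant factor.

A class of orders is *hereditary* if it is closed under isomorphism and under taking induced suborders.

**Corollary 5.2.** *Let $\mathcal C$ be a hereditary class of orders.*

(a) *If $kV\notin\mathcal C$ for some $k$, then (RP) is solvable in polynomial time on $\mathcal C$ and has reductions of polynomial size.*

(b) *Otherwise, for infinitely many $n$, (RP) on $\mathcal C$ requires $2^{n/3}$ oracle calls and reductions of size $2^{\Omega(n)}$ in the worst case. It is also NP-hard, under Turing reductions, when $f$ is given on the non-empty ideals by an explicit quadratic polynomial.*

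*Proof.* Only NP-hardness remains to be shown. Let $G$ be a graph on $\{1,\dots,k\}$ and let $t\ge1$ be an integer. On $kV$, take $f$ and $x^0$ from the last proof.

Let $\delta(I)$ be the size of the cut of $G$ defined by $\{s\mid a_s\in I\}$. Put $f'(\emptyset)=0$ and
$$f'(I)=k^2f(I)+t-1-\delta(I)\qquad(I\ne\emptyset).$$
Since $0\le\delta\le k^2/2$ and $f$ is strict, $f'$ is submodular.

The point $k^2x^0$ can violate only constraints that were tight for $f$ at $x^0$. For the non-empty ideals among these, its slack is $t-1-\delta(I)$, and every cut of $G$ occurs. So the point is infeasible exactly when $G$ has a cut of size at least $t$. Thus separation is NP-hard. It reduces to optimization in polynomial time (Grötschel *et al.* [1988]). ◇

Two questions remain. First, we have not decided whether submodular minimization over closure systems with bounded Monge number is polynomial. By Theorem 3.2, such an algorithm could not simply enumerate a cover by ring families. Second, Faigle and Kern also ask for a reduction when $f$ is submodular with respect to Hoffman's reduced meet of antichains. Our lower bounds concern the lattice meet and do not settle that case.
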